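# Constant-time pairwise comparisons in spectral ranking: a threshold at degree exponent three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when two entries of the principal eigenvector of a sparse graph can be compared by inspecting a bounded part of the graph. The graph is uniformly random with prescribed degrees, whose limiting law is unbounded, supercritical and of finite mean. The eigenvector is that of the giant component, the two nodes are uniformly random, and the number $Q$ of local queries is fixed as the graph grows. For a power law with exponent $\tau$, the least possible error is of order $1/\log Q$ if $2<\tau<3$, and of order $1/\log\log Q$ if $\tau=3$. If the degree variance is finite, the error is bounded away from zero uniformly in $Q$. For $2<\tau\le3$ the comparisons obey a Bradley–Terry law: in the absence of degree-one nodes, degree $a$ outranks degree $b$ with limiting probability $a/(a+b)$. In the same range, no bounded number of queries estimates a positive entry within any constant factor.

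**Keywords:** Spectral ranking; Eigenvector centrality; Scale-free graph; Local algorithm; Branching process

## 1. Introduction

Spectral ranking orders the nodes of a graph by the entries of a principal eigenvector (**PE**). Eigenvector centrality [1] and HITS [2] are standard examples. Often only the order matters, and Tang and Li [3] asked whether it can be obtained without computing the eigenvector. They gave an $O(1)$ pairwise comparison, assuming that the matrix and its square are available, and proved that its correct rate tends to one on Erdős–Rényi graphs. For scale-free graphs their evidence is experimental.

Existing theory does not explain such a success. In the worst case HITS converges very slowly in rank [4], and local ranking by PageRank needs many queries [5]. On sparse random graphs PageRank is a local quantity, but this is due to its damping [6]. Entrywise expansions of the **PE** such as [7] need growing degrees. On power-law graphs, numerical and heuristic work finds the **PE** concentrated around the largest hub or on a small core [8,9], far from a typical node. Exarchakos et al. [10] leave open when global centralities can be approximated by local quantities.

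This paper answers the question for uniform random graphs with prescribed unbounded degrees, for the **PE** of the giant component, and for two uniformly random nodes. The number of nodes tends to infinity first.

* For power-law degrees with exponent $2<\tau\le3$, constant-time comparison is possible with arbitrarily small error. With $Q$ queries the optimal error is of order $1/\log Q$ for $\tau<3$ and $1/\log\log Q$ for $\tau=3$ (Theorem 4).
* In that range the outcome follows an explicit Bradley–Terry law, while the positive entries themselves cannot be estimated in constant time within any constant factor (Theorem 2). Ranking is therefore strictly easier than computing.
* For every supercritical unbounded degree law of finite variance, constant-time comparison with arbitrarily small error is impossible (Theorem 3).
* For $2<\tau<3$, a constant number of power iterations orders all but an $\varepsilon$ fraction of the pairs (Theorem 5).

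The branching process ideas that we use are classical. They are Heyde's martingale [11], Davies' growth theorem [12], and the regular processes of Schuh and Barbour [13] and Grey [14], in which one of two independent populations eventually dwarfs the other. Early neighbourhood growth is known to govern distances and competition between random sources in these graphs [15,16]. The new difficulty is that the **PE** depends on every edge at once. Theorem 1 overcomes it without locating the peak of the **PE** and without a spectral gap.

Matrices and vectors are written in bold. "Whp" means with probability tending to one over the graph, and $o(1)$ terms may tend to zero in probability.

## 2. Motivation from the tree case

This section fixes the model, states three lemmas and explains the idea on a tree.

Let $D$ be a nonnegative integer random variable with unbounded support, $\mathbb ED<\infty$ and $0<\mathbb E[D(D-2)]\le\infty$. Let $d_1,\dots,d_n$ be degree sequences whose empirical laws converge to $D$ in distribution and in mean. They are then uniformly integrable. Let $G$ be a uniformly random simple graph with these degrees. These assumptions hold throughout. By conditioning on the degrees, they cover the Erdős–Rényi graph of fixed mean degree greater than one. A *power law with exponent $\tau$* means
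$$\Pr(D=k)=ck^{-\tau}\bigl(1+O(1/k)\bigr).\tag{1}$$

Let $\mathbf A$ be the adjacency matrix and $\mathcal C$ the largest component. Let $\lambda$ be the spectral radius of $\mathcal C$, and let $\mathbf v$ be its positive **PE**, extended by zero. Then $\mathbf{Av}=\lambda\mathbf v$, so
$$v_y\le\lambda v_x\quad\text{whenever $x$ and $y$ are adjacent.}\tag{2}$$

We write $P_G$ for probability over independent uniform nodes $i,j$, and over any randomness of an algorithm, with $G$ fixed. An algorithm is told the degrees of $i$ and $j$. A *query* follows an untraversed edge from a node already seen, and returns the other endpoint and its degree. Names of nodes and edges carry no information. Otherwise the algorithm is arbitrary, and it may even be designed for the given $G$. It names $i$ or $j$, and it *errs* if the named node has the strictly smaller entry. Let $\operatorname{err}_Q(G)$ be the least error probability with $Q$ queries.

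Let $B_r(i)$ be the rooted ball of radius $r$, and $Z_r(i)$ the number of nodes at distance exactly $r$ from $i$. The *limit tree* has a root with $D$ children. Every other node independently has $\xi$ children, where $\Pr(\xi=k)=(k+1)\Pr(D=k+1)/\mathbb ED$. Let $Z_r$ and $Z_r'$ be the generation sizes of two independent limit trees. Let $\rho>0$ be the survival probability of the limit tree, and $q<1$ the extinction probability of a non-root individual.

A *type* of radius $r$ is a rooted tree $t$ that occurs, with probability $\pi(t)>0$, as the limit tree cut at depth $r$. It has $z(t)$ nodes at depth $r$.

Let $G^*$ be the configuration multigraph, obtained by pairing half-edges uniformly. We use three results of Bollobás and Riordan [17, Theorems 11 and 2, Lemma 21]. In the first two, $\eta>0$ is arbitrary and $c>0$ does not depend on $n$.

* **(F1)** Fix a property of balls of a fixed radius. Except with probability $e^{-cn}$, the fraction of nodes of $G^*$ having it is within $\eta$ of its probability in the limit tree.
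* **(F2)** Except with probability $e^{-cn}$, the largest component of $G^*$ has $(\rho\pm\eta)n$ nodes and every other component has at most $\eta n$. This holds with one $c$ for all long degree sequences sufficiently close to $D$ in distribution and in mean.
* **(F3)** $G^*$ is simple with probability $e^{-o(n)}$.

Given that it is simple, $G^*$ has the law of $G$. Hence events that are exponentially unlikely for $G^*$ fail whp for $G$. By (F1) and (F2), for fixed $m$,
$$\bigl|\mathcal C\,\triangle\,\{i:Z_m(i)>0\}\bigr|\le\bigl(\Pr(Z_m>0)-\rho+o(1)\bigr)n.\tag{3}$$
In particular $\mathcal C$ contains nodes of arbitrarily large degree, so $\lambda\to\infty$ in probability.

**Lemma 1.** *For every $\eta>0$ there is an integer $L$ such that whp, for some $s_0>0$, all but $\eta n$ nodes of $\mathcal C$ satisfy $s_0\le v_i\le\lambda^Ls_0$* (see proof in Appendix).

**Lemma 2.** *For $z\ge1$ and $\eta>0$ there is $c\in(0,1)$ such that the following holds for all large $k$. Let $|\Omega|\ge zk$, and let $\mathcal U\subset\mathbb R^\Omega$ be a union of at most $e^{ck}$ subspaces of dimension at most $ck$. Draw $k$ $z$-tuples from the finite set $\Omega$ uniformly without replacement. With probability at least $1-e^{-ck}$, for all $u\in\mathcal U$ and all $s$, the fraction of tuples on which $u$ sums to more than $s$ is within $\eta$ of the corresponding probability for $z$ independent uniform elements* (see proof in Appendix).

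**Lemma 3.** *Let $S_a$ and $S_b'$ be sums of $a$ and $b$ nonnegative variables, all $a+b$ of them i.i.d. If $a\ge Mb$ for an integer $M\ge1$, then $\Pr(S_b'>0,\ S_a\le CS_b')\le(C+1)/(M+1)$ for every $C>0$.*

*Proof.* Take $M$ disjoint blocks of $b$ terms from $S_a$, and take $S_b'$ as one more block. On the event in question, the last block carries at least $1/(C+1)$ of the positive total of the blocks. At most $C+1$ blocks can do so, and the blocks are exchangeable. ∎

The idea is the following heuristic. Since $\lambda$ is large, $v_i$ should be close to a sum of $Z_r(i)$ contributions, one from each branch leaving $B_r(i)$. Suppose that these are i.i.d. and so spread out that one of them dominates. Then $i$ beats $j$ when it owns the best branch, which has probability $Z_r(i)/(Z_r(i)+Z_r(j))$. The comparison becomes predictable as $r$ grows if
$$\Delta_r:=\mathbb E\frac{Z_rZ_r'}{(Z_r+Z_r')^2}\longrightarrow0\qquad(0/0:=0).\tag{4}$$

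Section 3 makes this rigorous and treats finite variance. Section 4 verifies (4) for power laws and finds the optimal cost. Section 5 gives extensions, and Section 6 concludes.

## 3. Determining the sign of $v_i-v_j$ in general cases

### 3.1. The branches are independent

**Theorem 1.** *Fix $r\ge1$, $\eta>0$ and a finite set $\mathcal T$ of types of radius $r$. Whp there is a probability measure $\mu$ on $[0,\infty)$, depending on $G$, with the following property. If $S_z$ is a sum of $z$ independent samples from $\mu$, then for all $t\in\mathcal T$ and $s\ge0$,*
$$\Pr(S_{z(t)}>s)-\eta\ \le\ P_G\bigl(v_i>s\mid B_r(i)\cong t\bigr)\ \le\ \Pr(2S_{z(t)}>s)+\eta.\tag{5}$$

*Proof.* We hide the edges leaving many random balls. The contributions arriving through these edges will lie approximately in a family of low-dimensional spaces, too small to be correlated with the hidden wiring.

If $z(t)=0$, then $v_i=0$ and (5) is trivial. So assume $z(t)\ge1$ for all $t\in\mathcal T$, and $\eta<1$. Let $K\ge2$ bound the degrees in these trees, and put
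$$\pi_0=\min_{t\in\mathcal T}\pi(t),\qquad\beta=\eta\pi_0/10,\qquad\kappa=\beta/(9K^{2r+1}).$$
Let $V_t=\{i:B_r(i)\cong t\}$. By (F1), $|V_t|=(\pi(t)+o(1))n$.

*Step 1: a partial exposure.* Fix an integer $R>r$ and put $\delta=\kappa/R$. Call a node *light* if its degree is at most $K$. Choose a set $I$ of *roots*, taking each light node independently with probability $\delta$.

For light $i$, let $U_i$ consist of the nodes joined to $i$ by a path of light nodes of length at most $r-1$. Every node lies in at most $K^r$ of these sets. Put $U=\bigcup_{i\in I}U_i$.

Expose $G^*$ in two phases. First run a breadth-first search from $I$ through light nodes, revealing all edges at the nodes that it reaches within $r-2$ steps. This determines $U$. Then reveal all remaining edges except those between $U$ and its complement.

Call the unrevealed half-edges *slots* if they lie in $U$, and *ports* otherwise. Every bijection between slots and ports produces the same revealed data. So, given these data, the bijection is uniform. The data include the graph $H=G^*-U$.

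Let $I_t$ be the set of roots whose revealed component has three properties. It lies in $U$. It contains no other root. It becomes $t$ when a leaf is attached at each slot, these leaves being exactly the nodes of depth $r$. Distinct roots of $I_t$ own disjoint $z(t)$-tuples of slots, and hence of ports.

*Step 2: a uniform law of large numbers.* Let $c$ be the least constant of Lemma 2 for accuracy $\beta$ and the values $z(t)$. It does not depend on $R$. Put
$$f_R=\frac{c\pi_0\kappa}{4R\log R}.$$
Choose $R_0>r$ so that $f_R<1$ and $f_R\log(e/f_R)\le c\pi_0\delta/2$ for all $R\ge R_0$.

For a vector $\mathbf y$ on $H$ and a port $\omega$ at the node $x$, define
$$u_{\mathbf y}(\omega)=(\mathbf A_H^{R-r}\mathbf y)_x.$$
Let $\mathbf y$ range over all vectors supported on at most $f_Rn$ nodes. The functions $u_{\mathbf y}$ then form a union of at most $(e/f_R)^{f_Rn}$ subspaces of dimension at most $f_Rn$, determined by the revealed data. By Lemma 2, the following holds except with exponentially small probability.

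> (∗) For every $t$ with $|I_t|\ge\pi_0\delta n/2$, every such $\mathbf y$ and every $s$, the fraction of roots in $I_t$ whose ports have $u_{\mathbf y}$-sum greater than $s$ is within $\beta$ of the corresponding probability for $z(t)$ independent uniform ports.

By (F3) and Markov's inequality, for each fixed $R\ge R_0$, whp $G$ is such that (∗) holds with probability $1-o(1)$ over $I$.

*Step 3: choosing $R$.* Take $L$ and $s_0$ from Lemma 1 with error $\beta$, and let
$$T_R=\{x:\lambda^{R-1}s_0<v_x\le\lambda^{R+L}s_0\}.$$
Every node lies in at most $L+1$ of these sets. Since $\sum1/(R\log R)$ diverges, there is a constant $R_1$ with $\sum_{R=R_0}^{R_1}f_R>L+1$. Hence some $R\in[R_0,R_1]$ satisfies $|T_R|\le f_Rn$.

Fix $G$ and this $R$. There are only boundedly many candidates for $R$, so the conclusion of Step 2 applies to it. From now on only $I$ is random.

*Step 4: approximating the entries.* Let $\mathbf y$ be the restriction of $\lambda^{-R}\mathbf v$ to $T_R\setminus U$. For $i\in I_t$, let $\hat v_i$ be the sum of $u_{\mathbf y}$ over the ports of $i$.

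Give each walk of length $R$ from $i$ the weight $\lambda^{-R}v_x$, where $x$ is its endpoint. The total weight is $v_i$. The number $\hat v_i$ is the weight of the walks that descend straight to a slot of $i$, cross it, stay outside $U$ afterwards, and end in $T_R$. Thus $\hat v_i\le v_i$.

Call $i$ *typical* if at most $\lambda/4$ walks of length $R$ start at $i$, and either $v_i=0$ or $s_0\le v_i\le\lambda^Ls_0$. By (F1) and $\lambda\to\infty$, all but $(\beta+o(1))n$ nodes are typical.

Let $i$ be typical with $v_i>0$. By (2), a walk that is not a geodesic ends at a node with $v_x\le\lambda^{R-1}v_i$. The same holds for a walk ending outside $T_R$, because every endpoint satisfies $v_x\le\lambda^Rv_i\le\lambda^{R+L}s_0$. Therefore geodesics ending in $T_R$ carry weight at least $3v_i/4$.

Let $U^{(i)}=\bigcup_{i'\in I\setminus\{i\}}U_{i'}$. This set is independent of the event $i\in I$, and it contains any given node with probability at most $K^r\delta$. Call $i\in V_t$ *spoiled* if $B_r(i)$ meets $U^{(i)}$, or if the walks meeting $U^{(i)}$ have weight more than $v_i/4$. By a union bound and Markov's inequality, this has probability at most
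$$K^{2r+1}\delta+4(R+1)K^r\delta\le\beta.$$

Let $J_t$ be the set of typical unspoiled nodes in $I\cap V_t$. For $i\in J_t$ we have $U\cap B_r(i)=B_{r-1}(i)$, and the edges from depth $r-1$ to depth $r$ are unrevealed. So $i\in I_t$. A geodesic from $i$ never returns to $B_{r-1}(i)$, so every geodesic that ends in $T_R$ and avoids $U^{(i)}$ is counted in $\hat v_i$. Hence
$$\hat v_i\le v_i\le2\hat v_i\qquad(i\in J_t).\tag{6}$$

*Step 5: conclusion.* The expected value of $\sum_t|(I\cap V_t)\setminus J_t|$ is at most $(2\beta+o(1))\delta n$. With probability at least $1/3-o(1)$, this sum is therefore at most $3\beta\delta n$. Also $|I_t\setminus V_t|=o(n)$, since the ball of a node in this set contains a cycle.

Sort $V_t$ by the values $v_i$, and apply Kolmogorov's maximal inequality to the indicators of $I$. With probability $1-o(1)$ we have $|I\cap V_t|=(\pi(t)+o(1))\delta n$, and the distribution functions of $v_i$ over $I\cap V_t$ and over $V_t$ differ uniformly by $o(1)$.

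Fix one $I$ with all these properties and (∗). Then $|I_t|\ge|J_t|\ge\pi_0\delta n/2$. The uniform law on $J_t$ is within total variation $3\beta/\pi_0+o(1)$ of the uniform laws on $I_t$ and on $I\cap V_t$. Let $\mu$ be the law of $u_{\mathbf y}$ at a uniform port. Now (∗) and (6) give (5) with error $6\beta/\pi_0+\beta+o(1)<\eta$. ∎

### 3.2. The order is local and the values are not

**Theorem 2.** *Assume (4). By Lemma 4 below, this includes power laws with $2<\tau\le3$.*

*(a) There are $\varepsilon_m\to0$ such that, for each fixed $m$, whp*
$$P_G\bigl(\operatorname{sign}(v_i-v_j)\ne\operatorname{sign}(Z_m(i)-Z_m(j))\bigr)\le\varepsilon_m.$$

*(b) Let $t,t'$ be types of radius $r\ge1$, with $a=z(t)$, $b=z(t')$ and $a+b>0$. Then, in probability,*
$$P_G\bigl(v_i>v_j\mid B_r(i)\cong t,\ B_r(j)\cong t'\bigr)\longrightarrow\bigl(1-q^{a+b}\bigr)\frac a{a+b}.\tag{7}$$

*(c) For every $C\ge1$, $\sup_{s>0}P_G(s\le v_i\le Cs)\to0$ in probability. Consequently, for fixed $Q$, every $Q$-query algorithm estimates $v_i$, for uniform $i\in\mathcal C$, within a factor $C$ with probability $o(1)$.*

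If $\Pr(D=1)=0$, then $q=0$, and (7) is the Bradley–Terry law [18] with the sphere sizes as strengths. For $r=1$ the strengths are the degrees. By (7), choosing the larger sphere is asymptotically optimal among all rules that see the two balls of radius $r$.

*Proof.* Fix $m$, $C\ge1$, $\eta>0$ and an integer $M\ge2$. Apply Theorem 1 to a finite set of types of radius $m$ with total probability at least $1-\eta$. Up to $o(1)$ terms, we discard four events.

1. One of the two balls is not among these types. This has probability at most $2\eta$.
2. For $i$ or for $j$, exactly one of the entry and the sphere size is zero. By (3), this has probability at most $2(\Pr(Z_m>0)-\rho)$.
3. Both sphere sizes are positive, with ratio in $(1/M,M)$. This has probability at most $4M\Delta_m$.
4. The sphere sizes satisfy $a=Z_m(i)\ge MZ_m(j)=Mb$, while $v_j>0$ and $v_i\le Cv_j$; or the same holds with $i,j$ exchanged.

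To bound the fourth event, condition on the two types. The entries are then independent. Up to $\eta$, (5) says that $v_i$ is stochastically larger than $S_a$, and that $v_j$ is stochastically smaller than $2S_b'$. The event $\{v_j>0,\ v_i\le Cv_j\}$ is decreasing in $v_i$ and increasing in $v_j$. By Lemma 3, its conditional probability is at most $(2C+1)/(M+1)+2\eta$.

Outside these events the two signs agree. If both entries are positive, their ratio also lies outside $[1/C,C]$. Take $\eta=1/m$, and let $M\to\infty$ with $m$ so slowly that $M\Delta_m\to0$. With $C=1$ this proves (a).

For general $C$ it shows that $P_G(v_i,v_j>0,\ 1/C\le v_i/v_j\le C)\to0$. This probability is at least $P_G(s\le v_i\le Cs)^2$ for every $s>0$, which gives the first part of (c). For the second part, condition on $B_{Q+1}(i)$. The estimate is then independent of $v_i$, and finitely many types carry all but an arbitrarily small probability.

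For (b), part (a) and (F1) show that the left side of (7) is within $\varepsilon_m/(\pi(t)\pi(t'))+o(1)$ of $\Pr(Z_m>Z_m'\mid t,t')$. For $x,y\ge0$,
$$\Bigl|\mathbf 1_{x>y}-\frac x{x+y}\Bigr|\le\frac{2xy}{(x+y)^2}.$$
By (4), we may therefore replace this probability by $\mathbb E[Z_m/(Z_m+Z_m')\mid t,t']$ as $m\to\infty$. The $a+b$ subtrees rooted at depth $r$ are exchangeable. So this expectation equals $a/(a+b)$ times the probability that one of them reaches depth $m$. Let $m\to\infty$. ∎

### 3.3. Finite variance

**Theorem 3.** *Suppose that $\mathbb ED^2<\infty$. There is $c_0>0$, depending only on $D$, such that for every fixed $r$, whp every rule that sees only the balls $B_r(i)$ and $B_r(j)$ errs with probability at least $c_0$. In particular, $\operatorname{err}_Q(G)\ge c_0$ whp for every fixed $Q$.*

*Proof.* We may assume that $r$ is large. Let $s_1$ be a median of $\mathbf v$ on $\mathcal C$. For a suitable constant $K$, at least $\rho n/4$ nodes have degree at most $K$ and entry at least $s_1$. By the eigenvalue equation, each of them has a neighbour with entry at least $\lambda s_1/K$. These neighbours have total degree at least $\rho n/4$. By uniform integrability, they number at least $p_0n$ for a constant $p_0>0$ that does not depend on $r$. Thus
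$$p_0\le P_G(v_i>s)\le\rho/2+o(1)\qquad(s_1\le s<\lambda s_1/K).\tag{8}$$

Apply Theorem 1 with small $\eta$ to a finite set $\mathcal T$ of total probability at least $1-\eta$. Let $z=\max_{\mathcal T}z(t)\ge1$. Since $\lambda\to\infty$, the range in (8) contains a growing number of disjoint windows $(s,2zs]$. Choose one that contains $o(n)$ entries.

Put $\zeta=\mu([0,s])$ and $a_t=P_G(v_i\le s\mid B_r(i)\cong t)$. A sum of at most $z$ nonnegative terms exceeds $s$ if some term does, and exceeds $zs$ only if some term exceeds $s$. Applying (5) at $s$ and at $2zs$ gives
$$|a_t-\zeta^{z(t)}|\le2\eta\qquad(t\in\mathcal T).$$
For small $\eta$, (8) now yields $1-3\rho/4\le\mathbb E\zeta^{Z_r}\le1-p_0/2$.

Since $1<\mathbb E\xi<\infty$, the Seneta–Heyde theorem [11] gives constants $b_r$ such that $Z_r/b_r\to W$ almost surely, with $W<\infty$ and $\Pr(W>0)=\rho$. The monotone functions $\mathbb Ee^{-xZ_r/b_r}$ converge uniformly on $[0,\infty]$ to $\mathbb Ee^{-xW}$, which decreases continuously from $1$ to $1-\rho$.

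Write $\zeta=e^{-x/b_r}$. For large $r$, the number $x$ is confined to a compact subset of $(0,\infty)$ depending only on $D$. So $\mathbb E[\zeta^{Z_r}(1-\zeta^{Z_r})]\ge2c_1$ for a constant $c_1>0$. For small $\eta$, it follows that
$$\sum_{t\in\mathcal T}\pi(t)a_t(1-a_t)\ge c_1.$$

The two balls are disjoint with probability $1-o(1)$, and then the rule sees only their types $t,t'$. Naming $i$ errs with probability at least $a_t(1-a_{t'})$, and naming $j$ with probability at least $a_{t'}(1-a_t)$. Both numbers are at least $a_t(1-a_t)a_{t'}(1-a_{t'})$. The error is thus at least $c_1^2-o(1)$. Finally, $Q$ queries see only the balls of radius $Q+1$. ∎

## 4. The cost of one comparison

In this section $D$ is a power law with $2<\tau\le3$. Put
$$h(Q)=\begin{cases}\log Q,&2<\tau<3,\\ \log\log Q,&\tau=3.\end{cases}$$
For the two limit trees and a threshold $N$, define
$$\sigma=\min\{r\ge1:Z_r+Z_r'\ge N\text{ or }Z_r+Z_r'=0\},\qquad\Delta_N^*=\mathbb E\frac{Z_\sigma Z_\sigma'}{(Z_\sigma+Z_\sigma')^2}.$$

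**Lemma 4.** *Condition (4) holds. Moreover, as $N\to\infty$,*
$$\mathbb E\sum_{1\le r<\sigma}(Z_r+Z_r')=O(N),\qquad\Delta_N^*\asymp1/h(N)$$
(see proof in Appendix).

**Theorem 4.** *For a power law with $2<\tau\le3$, there are positive constants $c_1,c_2,Q_0$, depending only on $D$, such that for every fixed $Q\ge Q_0$, whp*
$$\frac{c_1}{h(Q)}\le\operatorname{err}_Q(G)\le\frac{c_2}{h(Q)}.$$

*Proof of the upper bound.* Take $N=\lceil\sqrt Q\rceil$. Explore the neighbourhoods of $i$ and $j$ level by level, until the two sphere sizes sum to at least $N$ or are both zero. Name the node with the larger sphere. If the queries run out first, answer arbitrarily. This algorithm needs neither $n$ nor $D$.

On the trees it makes $\sum_{1\le r<\sigma}(Z_r+Z_r')$ queries. By Lemma 4, it runs out with probability $O(Q^{-1/2})$. Otherwise it stops at a radius of at most $Q+1$, with sphere sizes $a,b$. By (7), its conditional error is then at most
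$$\frac{\min(a,b)}{a+b}+o(1)\le\frac{2ab}{(a+b)^2}+o(1).$$
If $a=b=0$, both entries vanish and there is no error. The total error is at most $2\Delta_N^*+O(Q^{-1/2})+o(1)$.

*Proof of the lower bound.* Fix $m>Q$. By Theorem 2(a) and (F1), it suffices, up to $\varepsilon_m+o(1)$, to run the algorithm on the two limit trees and to count an error when the named tree has the strictly smaller generation $m$. This reduction is uniform over algorithms.

If the union of the two generations $m$ is nonempty, mark a uniform node in it. The probability that the mark is in the unnamed tree although the algorithm is correct is at most $2\Delta_m$. So it suffices to bound below the probability that the mark is in the unnamed tree.

Take $N=Q^2$ and condition on both trees up to depth $\sigma$. Suppose that $\sigma\le m$ and that $a=Z_\sigma$, $b=Z_\sigma'$ satisfy $a+b\ge N$. The $a+b$ subtrees rooted at depth $\sigma$ are i.i.d., and the algorithm enters at most $Q$ of them.

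Generate these subtrees from two i.i.d. lists, of lengths $a$ and $b$, one for each tree. A newly entered subtree receives the next member of its list. The remaining members are assigned at the end. The answer then depends on the lists only through the first $Q$ members of each.

Exchanging any two later members, in the same list or not, changes neither the joint law nor the answer. So the probability $\beta_l$ that tree $l$ is named and the mark lies in a given later member is the same for all later members. By the exchangeability of all $a+b$ members, $\beta_1+\beta_2\ge(1-q)/(a+b)$. The mark is therefore in the unnamed tree with probability at least
$$(b-Q)_+\beta_1+(a-Q)_+\beta_2\ \ge\ (1-q)\Bigl(\frac{ab}{(a+b)^2}-\frac1Q\Bigr).$$
This bound is trivial if one list has no later member.

Averaging and letting $m\to\infty$ gives $\operatorname{err}_Q(G)\ge(1-q)(\Delta_{Q^2}^*-1/Q)-o(1)$. Lemma 4 completes the proof. ∎

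## 5. Extensions

**Subsets and percentiles.** Assume (4). By Theorem 2(a), sorting $\nu$ random nodes by $Z_m$ gives their exact order with failure probability at most $\binom\nu2\varepsilon_m$.

Let $F_m(z)=\Pr(Z_m<z)$. Averaging Theorem 2(a) over $j$ shows that $F_m(Z_m(i))$ estimates the percentile $|\{j:v_j<v_i\}|/n$ with mean absolute error at most $\varepsilon_m+o(1)$. Thus the percentile of the **PE** is a local centrality, which is the kind of approximation asked about in [10].

**Power iteration.** The vector $\mathbf A^m\mathbf 1$ is the $m$th iterate of the power method. On an undirected graph these are also the iterates of HITS. With finite variance, Theorem 3 shows that no fixed $m$ makes the ranking error small. For $\tau<3$ the opposite holds.

**Theorem 5.** *Let $D$ be a power law with $2<\tau<3$, and let $\varepsilon>0$. For every sufficiently large fixed $m$, whp*
$$P_G\bigl(v_i>v_j,\ (\mathbf A^m\mathbf 1)_i\le(\mathbf A^m\mathbf 1)_j\bigr)\le\varepsilon.$$

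*Proof.* Let $W_m,W_m'$ count the walks of length $m$ from the roots of the two limit trees. By Theorem 2(a) and (F1), it suffices to show that
$$\lim_{r\to\infty}\limsup_{m\to\infty}\Pr(Z_r>Z_r',\ W_m\le W_m')=0.\tag{9}$$
Put $\alpha=\tau-2$. Since $\Pr(\xi>x)\asymp x^{-\alpha}$, Davies' theorem [12] says that $\alpha^k\log Z_k$ has a finite positive limit almost surely on survival.

Fix $r$. Let $V_l$ count the walks of length $l$ that start at depth $r$ and stay in the forest of nodes of depth at least $r$. Clearly $W_m\ge V_{m-r}$. We claim that $W_m/V_{m-r}\to1$ almost surely on survival.

Put $\Lambda=(V_l/2Z_r)^{1/l}$. At most $Z_r\Lambda^l=V_l/2$ of these walks meet only nodes of forest degree at most $\Lambda$. In each of the other walks, insert a step out and back at the first node of larger degree. There are more than $\Lambda$ ways to do so, and all the resulting walks are distinct. So $V_{l+2}\ge\Lambda V_l/2$. Since $V_l\ge Z_{l+r}$, for large $m$ we get
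$$V_{m-r}\ge V_{m-r-2}\exp(c\,\alpha^{-m}/m),$$
where $c>0$ is random but does not depend on $m$.

Now take a walk counted by $W_m$ but not by $V_{m-r}$, and cut it at its last visit to a depth less than $r$. The first part stays within depth $(m+r)/2$, so it has $\exp(O(m\alpha^{-m/2}))$ possibilities. The remainder is empty or, by parity, is a forest walk of length at most $m-r-2$. For large $m$ it has at most $V_{m-r-2}$ possibilities. Comparing with the last display proves the claim.

To prove (9), discard the event that a tree reaches depth $r$ but is finite. Also discard the event that $Z_r$ and $Z_r'$ are positive with ratio in $(1/M,M)$. For fixed $M$, both probabilities vanish as $r\to\infty$.

If only the first tree survives, then $W_m\ge Z_m$ grows faster than exponentially and $W_m'$ does not. If both survive, then $Z_r\ge MZ_r'$, and for large $m$ the inequality $W_m\le W_m'$ forces $0<V_{m-r}\le2V_{m-r}'$. Given the first $r$ generations, these are sums of $Z_r$ and $Z_r'$ i.i.d. variables. Lemma 3 bounds the probability by $3/(M+1)$. Let $M\to\infty$. ∎

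## 6. Conclusion

On uniform random graphs with power-law degrees, two random nodes can be compared in constant time with arbitrarily small error exactly when $\tau\le3$. In that range the order is determined locally, although the positive entries cannot be approximated locally.

The results are asymptotic and give no rate in $n$. They concern typical nodes rather than the top few. They do not cover preferential attachment graphs, whose branches are not identically distributed. Whether the same threshold holds there is open.

## Appendix

### Proof of Lemma 1

Assume $\eta<\rho$. We first find $\gamma>0$ such that whp the deletion of any $\gamma n$ nodes leaves a component with at least $(\rho-\eta/4)n$ nodes.

By uniform integrability, the edges at these nodes use at most $\gamma'n$ half-edges, where $\gamma'\to0$ as $\gamma\to0$. Fix a set of at most $\gamma'n$ half-edges, and condition on its being paired within itself in $G^*$. The rest is a configuration multigraph whose degrees are close to $D$ in distribution and in mean. By (F2), it lacks such a component with probability at most $e^{-cn}$, where $c$ does not depend on $\gamma'$ once $\gamma'$ is small. For small $\gamma'$ there are at most $e^{cn/2}$ such sets. A union bound and (F3) give the assertion.

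Let $L=\lceil1/\gamma\rceil$, and let $s_0$ be the $\lceil\eta n/2\rceil$th smallest entry on $\mathcal C$. Suppose that more than $\eta n/2$ entries exceed $\lambda^Ls_0$. One of the $L$ layers
$$\{x:\lambda^ls_0<v_x\le\lambda^{l+1}s_0\},\qquad0\le l<L,$$
has at most $\gamma n$ nodes. By (2), no edge jumps over it. Deleting it leaves only components with at most $(\rho-\eta/2+o(1))n$ nodes, a contradiction. ∎

### Proof of Lemma 2

Assume $\eta<1$ and put $\gamma=\eta/(16z)$. Split the tuples into at most $1/\gamma$ groups, with sizes between $\gamma k$ and $2\gamma k$. It suffices to treat one group, of size $m$.

Generate its $zm$ elements by independent uniform draws, replacing any element already used by a uniform unused one. Each draw is replaced with conditional probability at most $2\gamma$. By Chernoff's bound, at most $\eta m/2$ tuples are changed, except with probability exponentially small in $k$.

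Now consider the independent tuples. For $u$ in one subspace, the sets $\{\sum u>s\}$ form a class of VC dimension at most $ck+1$. By Sauer's lemma, the whole class cuts at most
$$\Pi=e^{ck}\bigl(2em/(ck+1)\bigr)^{ck+1}$$
subsets out of any $2m$ points. By the Vapnik–Chervonenkis inequality [19], some empirical frequency deviates from its probability by more than $\eta/2$ with probability at most $4\Pi e^{-m\eta^2/32}$. For large $k$, the ratio $(\log\Pi)/k$ is arbitrarily small when $c$ is small. The lemma follows. ∎

### Proof of Lemma 4

*The expected cost.* Write $\Sigma_r=Z_r+Z_r'$. Choose an integer $B$ with $m_B=\mathbb E\min(\xi,B)>1$. On $\{\sigma>r\}$, the conditional mean of $\min(\Sigma_{r+1},BN)$ is at least $m_B\Sigma_r$. Summing the increments of the bounded process $\min(\Sigma_{r\wedge\sigma},BN)$ gives
$$(m_B-1)\,\mathbb E\sum_{1\le r<\sigma}\Sigma_r\le BN.\tag{10}$$
In particular $\sigma<\infty$ almost surely.

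*The Laplace exponent.* Put $\alpha=\tau-2$ and $\theta=e^{-x}$, and define
$$\psi(\theta)=-\log\mathbb Ee^{-\theta\xi},\qquad\chi(x)=-\log\psi(e^{-x}),\qquad w(x)=x-\chi(x).$$
Since $\psi$ is increasing and concave with $\psi(0)=0$, we have $\chi'=\theta\psi'/\psi\in(0,1]$. So $w$ is nondecreasing.

By (1), $\Pr(\xi=k)=c'k^{-1-\alpha}(1+O(1/k))$. For $g(\theta)=1-\mathbb Ee^{-\theta\xi}$, summation gives, as $\theta\to0$,
$$g'(\theta)=\begin{cases}c'\Gamma(1-\alpha)\theta^{\alpha-1}+O(1),&\alpha<1,\\ c'x+c''+O(\theta x),&\alpha=1.\end{cases}$$
Integrate and use $\psi=-\log(1-g)$. As $x\to\infty$, for some $c>0$,
$$\begin{aligned}
\chi'(x)&=\alpha+O(e^{-cx}),&w(x)&=(1-\alpha)x+O(1)&&(\alpha<1),\\
\chi'(x)&=1-1/x+O(x^{-2}),&w(x)&=\log x+O(1)&&(\alpha=1).
\end{aligned}$$
In both cases $w(\log N)\asymp h(N)$. By the mean value theorem, $w(\chi(x))=\chi'(y)w(x)$ for some $y\in[\chi(x),x]$. The estimates on $\chi'$ then give
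$$\chi'(x)w(x)=w(\chi(x))\bigl(1+O(x^{-3/2})\bigr).\tag{11}$$

*Condition (4).* Define
$$p_r(x)=\frac d{dx}\mathbb E\exp(-Z_re^{-x})=\mathbb E\bigl[Z_re^{-x}\exp(-Z_re^{-x})\bigr].$$
Then $p_r\le1$, $\int p_r\le1$ and $p_1(x)\le e^{-x}\mathbb ED$. The branching property gives $p_{r+1}(x)=p_r(\chi(x))\chi'(x)$ for $r\ge1$.

Fix a large $x_0$ with $w(\chi(x_0))\ge1$. By (11), for $x\ge x_0$,
$$p_{r+1}(x)w(x)=p_r(\chi(x))\,w(\chi(x))\bigl(1+O(x^{-3/2})\bigr).$$
Iterate until the index is $1$ or the argument falls below $x_0$. In either case the final value of $p\,w$ is bounded. Successive arguments differ by at least $1$, so the product of the error factors is bounded too. Thus
$$p_r(x)\le C/w(x)\qquad(r\ge1,\ x\ge x_0).\tag{12}$$

The identity $\int_0^\infty ab\,\theta e^{-(a+b)\theta}d\theta=ab/(a+b)^2$ gives $\Delta_r=\int p_r^2$. For $y\ge x_0$, it follows that
$$\Delta_r\le C/w(y)+\mathbb E\bigl[\exp(-Z_re^{-y});\,Z_r>0\bigr].$$
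The last term tends to zero, since $Z_r$ tends to $0$ or $\infty$. Letting $y\to\infty$ proves (4).

*An auxiliary sequence.* Let $x_*=-\log(-\log q)$, with $x_*=-\infty$ if $q=0$. The map $\chi$ is an increasing bijection of $(x_*,\infty)$ with $\chi(x)<x$. Let $\varphi$ be its inverse, and set $\varphi(x_*)=x_*$.

For $x>x_*$, the sequence $\exp(-Z_re^{-\varphi^{r-1}(x)})$ is a bounded martingale, as in [11]. Its limit is nondecreasing in $x$. Let $X_1\ge x_*$ have the right-continuous version of this limit as its conditional distribution function, given the tree. Put $X_{r+1}=\varphi(X_r)$. The martingale property gives
$$\Pr(X_r\le x\mid Z_1,\dots,Z_r)=\exp(-Z_re^{-x})\qquad(x>x_*).\tag{13}$$
So $X_r$ is conditionally distributed as $\max(x_*,\log Z_r+\text{a standard Gumbel variable})$. It has density $p_r$ on $(x_*,\infty)$.

Build $X_r'$ independently from the second tree. Since $\varphi'\ge1$, the gap $|X_r-X_r'|$ is nondecreasing in $r$ when both sequences exceed $x_*$. Let
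$$E_y=\{\text{for some }r,\ \min(X_r,X_r')\ge y\text{ and }|X_r-X_r'|\le1\}.$$
We claim that, as $y\to\infty$,
$$\Pr(E_y)\asymp1/w(y).\tag{14}$$

On $E_y$, the gap is at most $1$ at the first $r$ with $X_r\ge y$. This index depends only on $X_1$. By independence and (12), $\Pr(E_y)\le2C/w(y-1)$.

For the lower bound, let $J=[y,\varphi(y))$. Its length is $w(\varphi(y))=O(w(y))$. Choose $r$ with $y_0=\chi^{r-1}(y)\in[x_0,\varphi(x_0))$. Then
$$\Pr(X_r\in J)=\Pr\bigl(y_0\le X_1<\varphi(y_0)\bigr)\ge c>0,$$
because $p_1$ is positive and continuous. Cut $J$ into $\lceil|J|\rceil$ intervals of length at most $1$. By the Cauchy–Schwarz inequality, $X_r$ and $X_r'$ fall in the same interval with probability at least $c^2/\lceil|J|\rceil$. This proves (14).

*The estimate of $\Delta_N^*$.* Condition on the generation sizes up to $\sigma$, and write $a=Z_\sigma$, $b=Z_\sigma'$. By (13), $X_\sigma$ and $X_\sigma'$ are distributed as the truncations at $x_*$ of independent Gumbel variables $\tilde X,\tilde X'$ with locations $\log a,\log b$.

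Suppose $ab>0$. Their difference is logistic, with density $ab/(a+b)^2$ at zero and logarithmic derivative bounded by $1$. Hence
$$\Pr(|\tilde X-\tilde X'|\le1)\asymp ab/(a+b)^2.$$
Their maximum is Gumbel with location $\log(a+b)\ge\log N$. It is below $\frac12\log N+1$ with probability at most $e^{-\sqrt N/e}$. Therefore
$$\Delta_N^*\le C\bigl(\Pr(E_{(\log N)/2})+e^{-\sqrt N/e}\bigr).$$

Conversely, suppose that $E_{2\log N}$ occurs at an index $r$. If $r\ge\sigma$, then $X_\sigma,X_\sigma'>x_*$ and $|X_\sigma-X_\sigma'|\le1$, which has probability $O(\Delta_N^*)$. By (13) and (10), the probability that it occurs at some $r<\sigma$ is at most $N^{-2}\,\mathbb E\sum_{r<\sigma}\Sigma_r=O(1/N)$. Thus
$$\Pr(E_{2\log N})\le C(\Delta_N^*+1/N).$$
Together with (14), these two bounds give $\Delta_N^*\asymp1/w(\log N)\asymp1/h(N)$. ∎
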